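# The cost of making the *k*-nearest neighbor estimate a probability density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor density estimate has infinite integral. We ask how much variance must be added to make it a probability density, if its value at each location may still use only the $k$ nearest observations. In dimension $d$, their distances alone cannot do this once the sample size reaches $2k+d-1$. We therefore consider translation and scale equivariant, asymptotically unbiased estimates based on their positions, and compare limiting pointwise variances at fixed $k$. As $k$ grows, the least cost is equivalent to losing $(1+o(1))\log k$ neighbors on the line. In each dimension $d\ge2$, it stays between two positive constants.

*Keywords:* Deficiency; Density estimation; Mass preservation; Nearest neighbor method

## 1. Introduction

A density estimate is often needed as a distribution, for example to assign probabilities or to generate new observations. The nearest neighbor estimate of Loftsgaarden and Quesenberry (1965) cannot serve in this way, because its integral is infinite (e.g. Silverman, 1986). At a single location, however, its variance is hard to improve. Kung et al. (2012) computed the limiting covariances of the unbiased estimates of different orders. They found that the best linear combination puts all its weight on the highest order $k$, which has relative variance $1/(k-2)$.

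Several remedies for the infinite integral are available. Zhao and Lai (2020) truncated the neighbor distance at a fixed radius, which makes the mass finite but not exactly one. Breiman et al. (1977) obtained mass one by giving each observation a bandwidth computed from its own neighbors. Other estimates conserve mass by measuring cells around the observations (Ord, 1978; Kleinn and Vilčko, 2006; Marchetti et al., 2023), and van Lieshout (2009) computed the variance of one based on Delaunay cells. The values of these mass-conserving estimates at a location can depend on observations beyond its $k$ nearest. To our knowledge, the least variance compatible with both exact mass and $k$ neighbors has not been determined.

We study this question for translation and scale equivariant, asymptotically unbiased estimates that depend on the sample size $n$ only through a factor $1/n$. At a point where the density is positive and continuous, and with $k$ fixed, the limiting law of such an estimate has relative variance

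$$\frac1{k-2}+\frac{\kappa}{(k-1)(k-2)}. \tag{1}$$

When $\kappa=o(k)$, the cost $\kappa$ is asymptotically the number of neighbors lost. It is thus a deficiency in the sense of Hodges and Lehmann (1970). Our main result is that the least cost $\kappa_k^*$ of a nonnegative estimate with integral one satisfies

$$\kappa_k^*\sim\log k\quad(d=1),\qquad c\le\kappa_k^*\le C\quad(d\ge2),$$

with positive constants depending only on $d$.

In Section 2, we first show that directions are indispensable. An elementary correction using them costs a multiple of $k$, and the best linear combination of such corrections costs a multiple of $\sqrt k$. We then prove the lower bounds and attain them by a multiscale construction. Section 3 gives some numerical values, and Section 4 concludes.

## 2. Density estimation with unit mass

Let $s_1,\dots,s_n$ be a sample from a density $f$ on $\mathbb R^d$. For a location $x$, let $s_{(j)}$ be the $j$th nearest observation and $D_j=|s_{(j)}-x|$. Let $B$ be the closed unit ball, $C_d$ its volume, and $\mu$ the uniform law on $B$. For $k\ge3$, put

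$$N=k-1,\qquad y_j=\frac{s_{(j)}-x}{D_k}\quad(j\le N),\qquad \theta=\frac{s_{(k)}-x}{D_k}.$$

Suppose that $f$ is positive and continuous at $x$, and list the $y_j$ in random order. As $n\to\infty$, the joint density of $V=nf(x)C_dD_k^d$, the $y_j$ and $\theta$ converges pointwise. In the limit they are independent, $V$ is Gamma$(k,1)$, each $y_j$ has law $\mu$, and $\theta$ is uniform on the sphere. Expectations and $L^2$ norms $\|\cdot\|$ refer to this limit unless stated otherwise. Positive constants $c,C$ depend only on $d$.

A *rule* of order $k$ is a measurable function $\Psi(y_1,\dots,y_N,\theta)$, symmetric in the $y_j$, with $E\Psi=N$. Its estimate is

$$\hat f(x)=\frac{\Psi(y_1,\dots,y_N,\theta)}{nC_dD_k^d}.$$

The constant rule $\Psi=N$ gives the estimate $U_k^*$ of Kung et al. (2012). A rule is *normalized* if $\int\hat f=1$ for every $n\ge k$ and almost every sample. It is *proper* if it is also nonnegative.

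The ratio $\hat f(x)/f(x)$ converges in law to $\phi=\Psi/V$. Equivalently, $\phi$ is the value of $\Psi/(C_dD_k^d)$ at the origin for a Poisson process of unit intensity. Put $U=N/V$. Since $EV^{-2}=1/\{(k-1)(k-2)\}$, the variable $\phi$ has mean one and variance (1), with

$$\kappa=\operatorname{var}\Psi=(k-1)(k-2)\|\phi-U\|^2. \tag{2}$$

The first theorem explains why rules must use directions. It requires no scale equivariance.

**Theorem 1.** *Let $k\ge1$ and $n\ge2k+d-1$. No locally integrable function $\varphi$ on $\{0<r_1<\dots<r_k\}$ satisfies $\int\varphi(D_1,\dots,D_k)\,dx=1$ for almost every sample of size $n$.*

For $\varphi\ge0$, local integrability follows from the mass condition by Tonelli's theorem.

**Proof.** We show that such a $\varphi$ does not depend on $r_k$. Induction then makes it constant, which is impossible.

For a set $A$ of $k-1$ points, let $\varphi_A(x,R)$ be $\varphi$ evaluated at the ordered distances from $x$ to $A$, followed by $R$. Fix a smooth function $\psi(A,x,R)$ with compact support in the open set where these $k$ numbers are positive and strictly increasing.

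Choose unit vectors $u_1,\dots,u_M$. For $d=1$, take $\pm1$. For $d\ge2$, take $M=k+d$, with no $d+1$ of them in an affine hyperplane. Fix a small $\alpha>0$, then a much smaller $\beta>0$, and choose $z_i^\pm$ within $\beta^2$ of $(1\pm\beta)u_i$.

For $(A,x_0,R_0)$ in the support of $\psi$, form $2^M$ samples. Each contains $A$, one of the two points $x_0+R_0z_i^\pm$ for each $i$, and the same remaining points, placed farther than $3R_0$ from $x_0$. Add their integrands, each multiplied by the product of its signs. By Fubini's theorem, the auxiliary points can be chosen so that this sum has integral zero for almost every $(A,x_0,R_0)$.

Write $x=x_0+R_0\xi$. If $|\xi|\ge\alpha$, there is an $i$ for which neither choice is ever among the $k$ nearest, so the signed sum vanishes. For $d=1$, this is the farther endpoint. For $d\ge2$, compactness shows that the least of the numbers $\xi\cdot u_i$ falls below the $k$ largest by a fixed multiple of $|\xi|$.

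If $|\xi|<\alpha$, the integrand is $\varphi_A(x,R_0\min_i|\xi-z_i^\pm|)$. The signed sum of the indicators $1\{\min_i|\xi-z_i^\pm|>t\}$ is $1\{r^-\le t<r^+\}$, where

$$r^-=\max_i|\xi-z_i^-|,\qquad r^+=\min_i|\xi-z_i^+|.$$

Hence

$$\int_{|\xi|<\alpha,\ r^-<r^+}\{\varphi_A(x,R_0r^+)-\varphi_A(x,R_0r^-)\}\,d\xi=0.$$

Let $\Lambda(\xi,r)$ be the integral of $\varphi_A(x_0+R_0\xi,R_0r)$ against $\psi(A,x_0,R_0)$. A change of variables shows that $\Lambda$ is smooth near $(0,1)$. By the last display, $\partial_r\Lambda$ has integral zero over $\{|\xi|<\alpha,\ r^-<r<r^+\}$. These nonempty open sets shrink to $(0,1)$, so $\partial_r\Lambda(0,1)=0$. Since $\psi$ is arbitrary, $\partial_R\varphi_A=0$ as a distribution. □

We next need one proper rule to start from. We normalize along rays from each observation, as Marchetti et al. (2023) do within Voronoi cells.

**Lemma 1.** *The rule $\Psi_0=\sum_{j\le N}(1-\theta\cdot y_j)$ is nonnegative and has cost $N/(d+2)$. Its estimate $\hat f_k$ integrates to one for every sample of $n\ge k$ distinct points.*

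**Proof.** Fix $s_i$ and a ray $x=s_i+ru$, where $|u|=1$. Let $H(r)$ be the distance from $x$ to the $N$th nearest of the other observations. Apart from ties, $s_i$ is among the $N$ nearest exactly when $r<H(r)$, and then $H=D_k$.

Since $H$ is 1-Lipschitz, this happens on an interval starting at zero. Along it, $(r/H)^d$ goes from $0$ to $1$. This holds even if the interval is unbounded, because $r<H\le r+H(0)$. Also $H'=-u\cdot\theta$, so

$$\frac{\partial}{\partial r}\Big(\frac rH\Big)^d=\frac{d\,r^{d-1}}{D_k^d}\Big(1-\theta\cdot\frac{s_i-x}{D_k}\Big).$$

Integration in polar coordinates shows that $s_i$ contributes mass $1/n$. Finally, $|\theta\cdot y_j|\le1$, and these terms are centered and uncorrelated, with variance $1/(d+2)$. □

Consider now a combination $\sum_{j=3}^k\omega_j\hat f_j$ with $\sum\omega_j=1$. In the Poisson limit, the directions of the neighbors are independent of each other and of the distances. The corrections $\hat f_j-U_j^*$ are therefore uncorrelated with each other and with every $U_l^*$. By Corollary 2 of Kung et al. (2012), the relative covariance of $U_j^*$ and $U_l^*$ is $1/\{\max(j,l)-2\}$. Hence, with $\Omega_j=\sum_{i\le j}\omega_i$,

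$$\|\phi-U\|^2=\sum_{j=3}^{k-1}\frac{\Omega_j^2}{(j-1)(j-2)}+\sum_{j=3}^k\frac{\omega_j^2}{(d+2)(j-2)}.$$

The optimum combines $\hat f_k$ with the best combination of lower orders, in inverse proportion to their mean squared distances from $U$. All its weights are thus positive, and its cost satisfies

$$\kappa_3^{\rm lin}=\frac2{d+2},\qquad \kappa_k^{\rm lin}=\frac{k-1}{d+2+(k-3)/(1+\kappa_{k-1}^{\rm lin})}. \tag{3}$$

Since $1=\sum\omega_j(\Omega_j+\Omega_{j-1})\le2(\sum\omega_j^2\sum\Omega_j^2)^{1/2}$, every combination has

$$\|\phi-U\|^2+k^{-2}\ge(d+2)^{-1/2}k^{-3/2}.$$

The choice $\Omega_j=\exp\{-(k-j)\sqrt{(d+2)/k}\}$ attains this bound asymptotically. We have proved the following.

**Corollary 1.** *The best linear combination of $\hat f_3,\dots,\hat f_k$ is proper, and its cost is $\kappa_k^{\rm lin}\sim\sqrt{k/(d+2)}$.*

We turn to arbitrary rules, beginning with the lower bounds.

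**Theorem 2.** *Every normalized rule of order $k\ge3$, nonnegative or not, has $\kappa\ge c$. If $d=1$, it has $\kappa\ge\log k-C$.*

**Proof.** Assume that $\kappa<\infty$. In both parts, we use normalization to find variables orthogonal to $\phi$ but not to $U$.

Let $\eta$ be a unit Poisson process. We use the Mecke formula

$$E\sum_{u\ne w\in\eta}g(u,w,\eta)=\iint Eg(u,w,\eta\cup\{u,w\})\,du\,dw$$

and its one-point version (Last and Penrose, 2017, Theorem 4.4). Let $\Delta_{u,w}\phi(x)$ be the second difference of $\Psi/(C_dD_k^d)$ at $x$ under insertion of $u$ and $w$. It vanishes unless both points lie in the $k$-neighbor ball of $x$.

The set of such $x$ is almost surely bounded, as is seen by covering space with finitely many narrow cones at $u$, each containing $k$ points of $\eta$. We may therefore replace $\eta$ by its restriction to a large ball, containing $n$ points, and obtain

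$$\int\Delta_{u,w}\phi(x)\,dx=(n+2)-2(n+1)+n=0.$$

Stationarity now gives

$$\iint|u-w|^2E\Delta_{u,w}\phi(0)\,du\,dw=0. \tag{4}$$

This integral converges absolutely. Indeed, by the Mecke formula, each of its four terms, restricted to the neighbor ball, is bounded by the mean of $|\phi|$ times a polynomial in $D_{k+2}$.

Let $B_v$ be the centered ball of volume $v$, and let $\tilde\eta$ be $\eta$ minus Lebesgue measure. The process

$$Q_v=\iint_{B_v^2}|u-w|^2\,\tilde\eta(du)\tilde\eta(dw)$$

is a martingale, since its kernel vanishes on the diagonal. By the Mecke formula, the part of (4) over $B_v^2$ equals $E\phi Q_v$. By optional stopping, it also equals $E\phi Q_{v\wedge V}$. As $|Q_{v\wedge V}|\le CV^{2/d}(k+V)^2$, letting $v\to\infty$ gives $E\phi Q_V=0$.

With $m=d/(d+2)$, we have

$$Q_V=2D_k^2\Big\{(k-V)\Big(1+\sum|y_j|^2-mV\Big)-\Big|\theta+\sum y_j\Big|^2\Big\}.$$

Moments of Gamma variables and of independent sums give $\|Q_V\|\le Ck^{1+2/d}$ and

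$$EUQ_V=-\frac4{d+2}E(UD_k^2)\le-ck^{2/d}.$$

Thus $\|\phi-U\|\ge c/k$, and (2) proves the first claim.

Now let $d=1$. The $N$ inner neighbors cut $[x-D_k,x+D_k]$ into $k$ pieces. Write $\phi_+(e_1,\dots,e_k)$ or $\phi_-(e_1,\dots,e_k)$ for $\phi$ as a function of their lengths, according as the $k$th neighbor is the left or the right endpoint. In the Poisson limit, the lengths are independent standard exponentials, and the sign is fair and independent of them.

Take an ordered sample with gaps $e_i=s_{i+1}-s_i$. The integral of $n\hat f$ from $(s_i+s_{i+k-1})/2$ to $(s_{i+1}+s_{i+k})/2$ is $A(e_i,\dots,e_{i+k-1})$, where

$$A(e_1,\dots,e_k)=\frac12\int_0^{e_k}\phi_+(e_1,\dots,e_{k-1},u)\,du+\frac12\int_0^{e_1}\phi_-(u,e_2,\dots,e_k)\,du.$$

These integrals sum to $n$, apart from two terms that depend only on the first and the last $k-1$ gaps.

Let the gaps be independent standard exponentials, and put $\xi_i=e_i-1$. For $1\le m\le k-1$, multiply this identity by $\xi_l\xi_{l+k-m}$, with both indices far from the ends. Taking expectations gives

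$$\sum_{i=1}^mE\{A(e_1,\dots,e_k)\xi_i\xi_{i+k-m}\}=0.$$

For a standard exponential $e$, we have $E\int_0^eg=Eg(e)$ and $E\{(e-1)\int_0^eg\}=E\{eg(e)\}$. The last display therefore says that $E\phi Z_m=0$, where

$$Z_m=\sum_{i=1}^m\xi_i\xi_{i+k-m}+\begin{cases}\xi_m&\text{for the sign }+,\\ \xi_{k+1-m}&\text{for the sign }-.\end{cases}$$

The $Z_m$ are orthogonal, with $\|Z_m\|^2=m+1$. For $U=(k-1)/\sum e_i$, we have $EU\xi_i=-1/k$, and $EU\xi_i\xi_j=2/\{k(k+1)\}$ when $i\ne j$. Bessel's inequality gives

$$\|\phi-U\|^2\ge\frac1{k^2}\sum_{m=1}^{k-1}\frac{\{1-2m/(k+1)\}^2}{m+1}\ge\frac{\log k-5}{k^2}.$$

The second claim follows from (2). □

The next theorem shows that proper rules match these bounds.

**Theorem 3.** *For each $k\ge3$, there is a proper rule $\Psi$ with*

$$\kappa\le\log k+C\sqrt{\log k}\quad(d=1),\qquad \kappa\le C\quad(d\ge2).$$

*Its estimate integrates to one for every sample of $n\ge k$ distinct points, and $\sup|\Psi-\Psi_0|=o(k)$ as $k\to\infty$.*

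**Proof.** For bounded $k$, use $\Psi_0$. For large $k$, we cancel the term $\theta\cdot\sum y_j$ by adding a divergence, a familiar way of reducing variance without changing an integral (e.g. Assaraf and Caffarel, 1999).

*Step 1: adding a divergence.* Call $G:B^N\to\mathbb R^d$ *admissible* if it is symmetric and Lipschitz, and is unchanged when one argument moves from a point of the unit sphere to another such point. Put

$$F(x)=D_k^{1-d}G(y_1,\dots,y_N).$$

Observations enter and leave the inner set on the sphere, so $F$ is locally Lipschitz. Define $\Psi_G=\Psi_0+D_k^d\operatorname{div}F$, omitting the second term at ties and where $F$ is not differentiable. This is a function of the $y_j$ and $\theta$ alone.

As $|x|\to\infty$, all the $y_j$ approach the sphere, so $G$ tends to a constant vector. The flux of $F$ through large spheres therefore tends to zero. By Lemma 1, if $\Psi_G\ge0$, its estimate integrates to one for every sample of distinct points.

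Introduce the operators

$$\mathcal TG=\sum_j\operatorname{div}_jG,\qquad \mathcal RG=(d-1)G+\sum_j(y_j\cdot\nabla_j)G.$$

Since $\nabla D_k=-\theta$, the chain rule gives, almost surely,

$$\Psi_G=N-\mathcal TG+\theta\cdot\Big(\mathcal RG-\sum y_j\Big).$$

The divergence theorem on $B$ gives $E\mathcal TG=0$. Thus $\Psi_G$ is a rule, and its cost is

$$\kappa=\|\mathcal TG\|^2+d^{-1}\Big\|\mathcal RG-\sum y_j\Big\|^2. \tag{5}$$

*Step 2: quadratic statistics.* For a symmetric kernel $h$ on $B^2$, put $\bar h(y)=\int h(y,z)\mu(dz)$. Let $h^\circ=h-\bar h(y)-\bar h(z)+Eh$ be its degenerate part (Hoeffding, 1948), and set

$$[h]=\frac1{2d(N-1)}\sum_{i\ne j}h^\circ(y_i,y_j),\qquad\text{so that}\qquad \|[h]\|^2\le\frac{N\|h\|^2}{2d^2(N-1)}. \tag{6}$$

Suppose that $h$ is vector valued and Lipschitz, that $h(-y,-z)=-h(y,z)$, and that $h(y,z)=h^\partial(y)$ whenever $|z|=1$. Then $\bar h$ vanishes on the sphere, and $[h]$ is admissible. By the divergence theorem in $z$, the $z$-averages of $\mathcal T(h^\circ)$ and $\mathcal R(h^\circ)$ are $0$ and $d(h^\partial-\bar h)(y)$. Consequently,

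$$\mathcal T[h]=[\mathcal Th],\qquad \mathcal R[h]=[\mathcal Rh]+\sum_j(h^\partial-\bar h)(y_j). \tag{7}$$

We also need a product bound. If $E\xi=0$ and $W$ is a degenerate quadratic statistic plus a centered linear statistic, then

$$\Big\|W\sum_j\xi(y_j)\Big\|\le C(\sqrt N\|\xi\|+\|\xi\|_\infty)\|W\|. \tag{8}$$

To see this, take $W=\sum_{i\ne j}g(y_i,y_j)$ with $g$ degenerate. The part of the product with three distinct indices has second moment at most $6N^3\|\xi\|^2\|g\|^2$. The rest is a pair sum with the centered kernel $2\xi(y)g(y,z)$. This kernel has norm at most $2\|\xi\|_\infty\|g\|$, and its one-variable projections have norm at most $2\|\xi\|\|g\|$. This proves (8) for quadratic $W$. The linear case follows by separating the diagonal in the same way, and the two parts of a general $W$ are orthogonal.

*Step 3: the kernel.* In view of (5) and (7), we want $h^\partial(y)$ close to $y$. Put

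$$a=1-|y|^2,\quad b=1-|z|^2,\quad \sigma=a+b,\quad \tau=\frac{a-b}{\sigma},\quad p=\frac{y+z}2,\quad q=\frac{y-z}2,$$

and $\epsilon=\sigma^{1/2}+(N\sigma)^{-1/2}$. We repeatedly use $\mu\{a\le t\}\le Ct$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$\gamma=\chi(N\sigma)\times\begin{cases}p+\tau q,&d=1,\\[1mm] p+\tau^3q-\dfrac32(1-\tau^2)\dfrac{|q|^2}{|p|^2+\epsilon}\,p,&d\ge2.\end{cases}$$

This kernel is symmetric and odd, and $\gamma^\partial(y)=\chi(Na)y$. It vanishes for $\sigma\le1/N$. Elsewhere, for $m=0,1,2$,

$$|\nabla^m\gamma|\le C\epsilon^{-1/2}\sigma^{-m}\le C\min\{\sigma^{-1/4},(N\sigma)^{1/4}\}\,\sigma^{-m}. \tag{9}$$

On kernels, $\mathcal T$ is the divergence in $p$ at fixed $q$. From $a-b=-4p\cdot q$ and $\sigma=2(1-|p|^2-|q|^2)$, we get

$$q\cdot\nabla_p\tau=-\tau^2-4|q|^2/\sigma,\qquad p\cdot\nabla_p\tau=\tau+4\tau|p|^2/\sigma.$$

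By (9), the region $\sigma\le2/N$ contributes $O(1)$ to $\|\mathcal T\gamma\|^2$. Consider $\sigma>2/N$.

For $d=1$, we have $\mathcal T\gamma=1-\tau^2-4q^2/\sigma$. This is bounded except near $(1,-1)$ and $(-1,1)$. There it equals $-2/(u+v)+O(1)$, with $u=1-|y|$ and $v=1-|z|$. The density of $(y,z)$ is $1/4$, so each of these corners contributes $\log N+O(1)$.

For $d\ge2$, the two singular terms from differentiating $\tau$ combine to

$$-\frac{12\tau^2|q|^2}{\sigma}\,\frac{\epsilon}{|p|^2+\epsilon}.$$

Since $|p\cdot\nabla_p\epsilon|\le2|p|^2\epsilon/\sigma$, it follows that

$$|\mathcal T\gamma|\le\frac C\epsilon+\frac{C\epsilon}{\sigma(|p|^2+\epsilon)}.$$

Given the radii $|y|,|z|\ge1/2$, the probability that $|p|\le t$ is at most $Ct$. **This is where $d\ge2$ is needed.** The conditional mean of $\{\epsilon/(|p|^2+\epsilon)\}^2$ is therefore at most $C\epsilon^{1/2}$. Hence the region $t\le\sigma\le2t$ contributes at most $C\{t+t^{1/4}+(Nt)^{-1/4}\}$, which has a bounded sum over dyadic $t\in[1/N,2]$. We have shown that

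$$\|\mathcal T\gamma\|^2=2\log N+O(1)\quad(d=1),\qquad \|\mathcal T\gamma\|^2\le C\quad(d\ge2). \tag{10}$$

Now put

$$h=\gamma-\frac{d+2}2\{b\,\bar\gamma(y)+a\,\bar\gamma(z)\}.$$

Since $Eb=2/(d+2)$, we have $\bar h=0$ and $h^\partial=\gamma^\partial$. By (9), $|\bar\gamma|\le C$ and $|\nabla\bar\gamma|\le C(a+1/N)^{-1/4}$, so $\mathcal T(h-\gamma)$ and $\mathcal R(h-\gamma)$ have bounded norms. Also $N\|h^\partial-y\|^2\le C$. Thus (6) and (7) give

$$\|\mathcal T[h]-[\mathcal T\gamma]\|\le C,\qquad \Big\|\mathcal R[h]-\sum y_j-[\mathcal R\gamma]\Big\|\le C. \tag{11}$$

*Step 4: a cubic correction.* We remove $[\mathcal R\gamma]$ one scale at a time. Let $w=ab/\sigma$, which lies between $\min(a,b)/2$ and $\min(a,b)$ and has bounded gradient. Choose a smooth $\psi\ge0$, supported in $[1/2,2]$, with $\sum_{m\in\mathbb Z}\psi(2^mt)=1$ for $t>0$. For dyadic $\delta\in[1/N,1]$, set

$$g_\delta=\psi(w/\delta)\,\mathcal R\gamma,\qquad W_\delta=[g_\delta].$$

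For any $\delta\ge1/N$, summation over dyadic ranges of $\sigma$ gives

$$E\big[(N\sigma)^{1/2}\sigma^{-2};\ \min(a,b)\le4\delta,\ \sigma\ge\delta\big]\le C(N\delta)^{1/2}.$$

Together with (9), this yields

$$\Big\|\mathcal R\gamma-\sum_\delta g_\delta\Big\|\le C,\qquad \|g_\delta\|+\delta\|\nabla g_\delta\|\le C(N\delta)^{1/4}. \tag{12}$$

The kernel $g_\delta$ is odd, $g_\delta^\partial=0$, and $|\bar g_\delta|\le Ca^{-1/4}$. So $W_\delta$ is admissible, and (6) and (7) give

$$\|W_\delta\|\le C(N\delta)^{1/4},\qquad \|\mathcal TW_\delta\|+\|\mathcal RW_\delta\|\le C\{\delta^{-1}(N\delta)^{1/4}+\sqrt N\}.$$

Let $\ell_\delta(y)=c_\delta(1-a/\delta)_+$, where $c_\delta\le C$ is chosen so that $E(y\cdot\nabla\ell_\delta)=1$. Put $L_\delta=N^{-1}\sum_j\{\ell_\delta(y_j)-E\ell_\delta\}$. Then $L_\delta W_\delta$ is admissible, and

$$\mathcal T(L_\delta W_\delta)=L_\delta\mathcal TW_\delta+W_\delta\cdot\frac1N\sum_j\nabla\ell_\delta(y_j),$$

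$$\mathcal R(L_\delta W_\delta)-W_\delta=L_\delta\mathcal RW_\delta+\frac{W_\delta}N\sum_j\{y_j\cdot\nabla\ell_\delta(y_j)-1\}.$$

By (8), multiplication by $L_\delta$ contributes a factor at most $C\sqrt{\delta/N}$ to the norm. Each of the other two centered averages contributes a factor at most $C(N\delta)^{-1/2}$. Both displayed expressions therefore have norm at most $C\{(N\delta)^{-1/4}+\delta^{1/2}\}$, and these bounds have a bounded sum over $\delta$.

Take

$$G=[h]-\sum_\delta L_\delta W_\delta.$$

By (11) and (12), $\|\mathcal RG-\sum y_j\|\le C$ and $\|\mathcal TG-[\mathcal T\gamma]\|\le C$. Equations (5), (6) and (10) show that $\Psi_G$ has the required cost.

*Step 5: nonnegativity.* We modify $G$ on a rare set by Lipschitz truncation, a device from the calculus of variations (Acerbi and Fusco, 1984). For $\mathbf y=(y_1,\dots,y_N)$, define the pseudometric

$$\rho(\mathbf y,\mathbf y')=\max_i\min\{|y_i-y_i'|,\ 2-|y_i|-|y_i'|\}.$$

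A symmetric function that is Lipschitz for $\rho$ is admissible.

Let $\mu_N$ be the empirical measure of $\mathbf y$. Let $\mathcal G$ be the set on which the bounded Lipschitz distance from $\mu_N$ to $\mu$ is at most $\beta_N$, and

$$\mu_N\{a\le t\}\le Kt^{9/10}\quad\text{for all }t\ge1/N. \tag{13}$$

By the bounded differences inequality and Chernoff's bound at dyadic $t$, we can fix $K\ge1$ and $\beta_N\to0$ so that $P(\mathcal G^c)=O(N^{-2})$. We claim that, uniformly for $\mathbf y,\mathbf y'\in\mathcal G$,

$$|G(\mathbf y)-G(\mathbf y')|\le o(N)\,\rho(\mathbf y,\mathbf y'). \tag{14}$$

First consider any configuration satisfying (13) with $3K$ in place of $K$. For $\nu=\mu$ or $\mu_N$, and $t\ge1/N$,

$$\int1\{\sigma\ge t\}\,\sigma^{-5/4}\,\nu(dz)\le C(a+t)^{-7/20}.$$

Write $a_i=1-|y_i|^2$, and let $\mu^{(i)}$ be the empirical measure of the points other than $y_i$. Then

$$\nabla_i[h]=d^{-1}\int\nabla_yh(y_i,z)\,(\mu^{(i)}-\mu)(dz), \tag{15}$$

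and the same formula holds for $g_\delta$. Using (9), we obtain $|\nabla_i[h]|\le C(a_i+1/N)^{-7/20}$. Since $\delta/2\le\min(a,b)\le4\delta$ on the support of $g_\delta$, we also obtain

$$|L_\delta|\le C\delta^{9/10},\qquad |\nabla_iL_\delta|\le C(N\delta)^{-1}1\{a_i\le\delta\},$$

$$|W_\delta|\le CN\delta^{11/20},\qquad |\nabla_iW_\delta|\le C\delta^{-1/10}a_i^{-5/4}1\{a_i\ge\delta/2\}.$$

Summing over $\delta$ gives

$$|\nabla_iG|\le C(a_i+1/N)^{-9/20}. \tag{16}$$

Moreover, for fixed $\alpha>0$, we have $\nabla_iG\to0$ uniformly on $a_i\ge\alpha$ whenever $N\to\infty$ and $\mu^{(i)}\to\mu$ weakly. Indeed, the integrands in (15) are then uniformly bounded and equicontinuous in $z$. For each fixed $\delta$, equicontinuity likewise gives $L_\delta\to0$ and $W_\delta/N\to0$. The terms with $\delta<\alpha$ are dominated by the summable bounds $C\delta^{4/5}\alpha^{-5/4}$.

To prove (14), form $\mathbf y^t$ by independently replacing each $y_i$ by $y_i'$ with probability $t$. This configuration satisfies (13) with $3K$, even after one point is moved arbitrarily. Its empirical measure tends to $\mu$ in probability, uniformly in $t$, $\mathbf y$ and $\mathbf y'$. The derivative of $EG(\mathbf y^t)$ in $t$ is the sum over $i$ of the expected change when coordinate $i$ moves from $y_i$ to $y_i'$.

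Put $m_i=\min(a_i,a_i')$ and $\rho=\rho(\mathbf y,\mathbf y')$. Along the segment joining the two points, $a\ge m_i$. If $m_i\ge\alpha$, this segment has length at most $2\rho/\alpha$, so the expected change is $o(1)\rho$.

If $m_i<\alpha$, integrate (16) along the segment, or along the two radial paths to the sphere, whichever is shorter. The change is at most $C\rho(m_i+1/N)^{-9/20}$. By (13), these bounds sum to at most $CN\alpha^{9/20}\rho$. Integrating in $t$, and letting $N\to\infty$ and then $\alpha\to0$, proves (14).

Since $G$ is odd and $\mathcal G=-\mathcal G$, (14) also gives $|G|=o(N)$ on $\mathcal G$. Next, the set $\mathcal B=\{|\sum y_i|\ge N/2\}$ has $\rho$-distance at least $c$ from $\mathcal G$ for large $N$. To see this, note that $\sum y_i=o(N)$ on $\mathcal G$. A displacement with $\rho<c$ moves each point by less than $c$, apart from a fraction at most $K(2c)^{9/10}$ of them.

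The function equal to $G$ on $\mathcal G$ and to zero on $\mathcal B$ is therefore $\lambda$-Lipschitz for $\rho$, with $\lambda=o(N)$. Extend each of its coordinates $g$ by the formula of McShane (1934),

$$\mathbf y\mapsto\inf_{\mathbf y'\in\mathcal G\cup\mathcal B}\{g(\mathbf y')+\lambda\rho(\mathbf y,\mathbf y')\}.$$

The extension $G'$ is admissible, and both its size and its Lipschitz constant for $\rho$ are $o(N)$. As $x$ moves at unit speed, each $y_j$ moves at speed at most $2/D_k$. Hence $\sup|\Psi_{G'}-\Psi_0|=o(N)$.

If $|\sum y_i|\le N/2$, then $\Psi_{G'}\ge N/2-o(N)\ge0$. Otherwise $G'$ vanishes nearby, and $\Psi_{G'}=\Psi_0\ge0$. By Step 1, $\Psi_{G'}$ is proper. Finally, the gradients of $G'$ and $G$ agree almost everywhere on $\mathcal G$, and $0\le\Psi_{G'}\le3N$. The modification therefore adds at most $4N^2P(\mathcal G^c)=O(1)$ to the cost. □

Theorems 2 and 3 give the main result.

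**Corollary 2.** *Let $\kappa_k^*$ be the infimum of the cost over proper rules of order $k\ge3$. For $d=1$, $\kappa_k^*/\log k\to1$. For each $d\ge2$, $c\le\kappa_k^*\le C$. The same conclusions hold for the infimum over all normalized rules.*

Normalization also turns pointwise consistency into global consistency. Let $f$ be any density, let $k\to\infty$ with $k/n\to0$, and let $x$ be a Lebesgue point with $f(x)>0$. The probability content of the neighbor ball is Beta$(k,n-k+1)$, so $U_k^*(x)\to f(x)$ in probability. Given $D_k$, the randomly ordered $y_j$ are independent, and their law approaches $\mu$ in total variation. Thus $\Psi_0/N\to1$ in probability, and the same holds for the rule of Theorem 3. Since $\int|\hat f-f|=2\int(f-\hat f)_+$, dominated convergence gives the following.

**Corollary 3.** *For independent samples from any density $f$, the estimate of Theorem 3 satisfies $E\int|\hat f-f|\to0$ whenever $k\to\infty$ and $k/n\to0$.*

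## 3. Numerical comparison

Table 1 compares the two elementary estimates in the plane. Its entries are computed from Lemma 1 and (3), without simulation. The variance ratio, relative to $U_k^*$, is $1+\kappa/(k-1)$. The orders $14$ and $20$ correspond to $n=50$ and $n=100$ under the choice $k=2\sqrt n$ recommended by Kung et al. (2012).

**Table 1.** Costs and limiting variance ratios for $d=2$.

| $k$ | 3 | 6 | 10 | 14 | 20 |
|---|---|---|---|---|---|
| Cost of $\hat f_k$ | 0.50 | 1.25 | 2.25 | 3.25 | 4.75 |
| Cost of the best linear combination | 0.50 | 0.88 | 1.24 | 1.54 | 1.91 |
| Variance ratio of $\hat f_k$ | 1.25 | 1.25 | 1.25 | 1.25 | 1.25 |
| Variance ratio of the best linear combination | 1.25 | 1.18 | 1.14 | 1.12 | 1.10 |

At these orders, the linear combination already yields a probability density at a cost of fewer than two neighbors. The rule of Theorem 3 is better for all sufficiently large $k$. We have not evaluated its constants, and make no claim about its performance at the orders in the table.

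## 4. Conclusion and future research

The $k$-nearest neighbor estimate can be made a probability density without consulting any further observation, provided that directions are used. Within the equivariant class studied here, the least cost is asymptotic to $\log k$ neighbors on the line, and is bounded in every fixed higher dimension. In the construction, the difference arises when two neighbors approach the boundary of the ball together. For $d\ge2$, a flow in the direction of their midpoint cancels the resulting singularity. On the line, opposite endpoints leave no such direction.

The costs concern limiting variances at fixed $k$, with $k$ increased afterwards. A comparison of mean squared errors when $k$ grows with $n$ would also need the bias of the corrections. For $d\ge2$, we do not know whether $\kappa_k^*$ converges, or how it depends on the dimension.
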